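# Splitting at the Bridges: A 3/2 Bound for {1,2}-Connectivity Network Design with Edge Duplication

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the low connectivity network design problem without Steiner nodes: find a cheapest connected spanning network in which specified pairs of nodes are joined by two edge-disjoint paths. With edge duplication, Christofides' method guarantees a ratio of 3/2 when every pair needs two paths. The known guarantee rises to 2 once some nodes may be served by branches. We show that this loss is avoidable. We develop a "bridge-splitting" formulation that divides each branch variable among the cutsets in which the edge is cheapest. For nonnegative costs with edge duplication, a deterministic polynomial-time heuristic rounds its linear programming relaxation within a factor of 3/2. Combining this heuristic with a traveling salesman heuristic that is within $3/2-\varepsilon$ of the subtour relaxation gives the ratio $3/2-\varepsilon^2/3$, and hence an unconditional ratio slightly below 3/2. For complete graphs with triangular costs, the same bounds hold without edge duplication, provided that no group of mutually two-connected nodes has exactly two members. In particular, they hold for the Ring-on-Steiner tree problem with triangular costs, at least three critical nodes, and no Steiner nodes.

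## 1. Introduction

A survivable communication network typically has two parts. Rings protect the important sites against the failure of a link, and unprotected branches reach the other customers. These parts cannot be planned independently, since a ring that passes through an ordinary customer saves the cost of a branch. This paper asks whether that interaction makes the network harder to design than a ring alone.

We are given a connected graph $G=(N,E)$ with $n\ge 3$ nodes, a nonnegative rational cost $c_e$ for each edge, and a requirement $r_{ij}\in\{1,2\}$ for each pair of nodes. A *design* is a multiset of edges containing $r_{ij}$ edge-disjoint paths between every pair $i,j$. We seek a design of minimum cost. In the terminology of Balakrishnan, Magnanti, and Mirchandani [1994a], this is the unitary *terminal low connectivity (TLC)* problem, that is, the unitary low connectivity Steiner (LCS) problem with no Steiner nodes. Except where stated otherwise, we permit edge duplication and pay for each copy.

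The pairs with $r_{ij}=2$ form a graph on $N$, whose components we call *groups*. Two-edge-connectivity is transitive, so every design two-connects all the nodes within a group. A node that forms a group by itself is *secondary*, and all other nodes are *critical*. Much of the literature places all critical nodes in one group. We allow any number of groups.

When $N$ is a single group, the tree-plus-matching method of Christofides [1976] and Serdyukov [1978] has a worst-case ratio of 3/2 (Wolsey [1980], Frederickson and JáJá [1982]). Karlin, Klein, and Oveis Gharan [2023] obtain a slightly smaller ratio. The bounds with secondary nodes are weaker. For one group of critical nodes, Goemans and Bertsimas [1993] achieve a ratio of 2 by overlaying two trees. Balakrishnan et al. [1994a] prove the same bound relative to their connectivity-splitting relaxations. For triangular costs, they also show that a core heuristic with ratio $\theta$, followed by a tree completion step, has ratio $\theta+1$. With Christofides' method this gives 5/2. Both of these bounds are tight on instances without Steiner nodes. Jain [2001] obtains a ratio of 2 for arbitrary requirements. Better results are known for a few critical nodes (Balakrishnan et al. [1994b], Arkin and Hassin [2008]) and for planar graphs (Borradaile and Klein [2016]). We know of no published ratio below 2 for the general TLC problem.

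Can we keep the ratio 3/2 in the presence of branches, and can a splitting formulation certify it? We answer both questions affirmatively.

Section 2 describes a heuristic that turns any spanning tree into a design. Started from a minimum spanning tree, its worst-case ratio is exactly 8/5. Section 3 develops a formulation that supplies better trees. It rests on the observation that, in some optimal design, every bridge is the cheapest edge of the cutset it spans. The formulation is at least as tight as the secondary-completion and connectivity-halving models of Balakrishnan et al., and its relaxation is solvable in polynomial time. Section 4 proves the bound of 3/2 relative to this relaxation (Theorem 8) and lowers it to $3/2-10^{-73}$ by a doubling argument (Theorem 9). It then treats triangular costs without duplication, when no group has exactly two nodes (Corollary 10).

Our analysis borrows several ideas from work on the path version of the traveling salesman problem (TSP). An, Kleinberg, and Shmoys [2015] decompose a fractional solution into spanning trees and correct the parity of each. Sebő [2013] pays for this correction with edges that are alone in a cutset of small capacity. Sebő and van Zuylen [2019] delete such edges before correcting parity. The new ingredient here is the family of constraints (3.4). These constraints place fractional weight on edges that the heuristic often buys as branches, and can then reuse for parity correction at no charge. A recent preprint, *Prize-Collecting TSP below 3/2* [2026], obtains bounds of the same kind for a related model, including a transfer of TSP improvements like our Theorem 9. That model has one tour and a fixed penalty for each omitted node. Here there may be many rings, and the cost of attaching a node depends on the rest of the design.

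**Notation:**

For $\emptyset\ne S\subsetneq N$, the *cutset* $\delta(S)$ consists of the edges with exactly one end in $S$. Since $G$ is connected, a cutset determines its two sides. We call a node set *closed* if it is a union of groups. Complements and disjoint unions of closed sets are closed. The cutset $\delta(S)$ is *secondary* if $S$ is closed, and *critical* otherwise. By Menger's theorem, a multiset of edges is a design if and only if it has at least one edge in every cutset and at least two in every critical cutset.

For a vector $x$ on the edges and an edge set $D$, we write $x(D)=\sum_{e\in D}x_e$ and $c(x)=\sum_e c_ex_e$. The incidence vector of an edge, or of a multiset of edges $A$, is $\chi^A$, and $c(A)=c(\chi^A)$. Deleting an edge from a spanning tree leaves two components, and the cutset between them is the *fundamental cutset* of that edge. We let $Z$ denote the optimal TLC cost and $Z^{LP}_{\mathrm{F}}$ the value of the linear programming (LP) relaxation of a formulation [F].

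## 2. Bounding by Pruning

This section shows how to build a design from a spanning tree. We begin with the rule for choosing branches.

Fix, once and for all, an ordering of $E$ by nondecreasing cost. For each cutset $D$, let $m(D)$ be the first edge of $D$ in this ordering. Given a partition $P$ of $N$, contract each part to a node and run Kruskal's algorithm in the fixed order. We call the resulting set of original edges the *greedy completion* $M(P)$.

**Proposition 1:**

(a) $M(P)$ is a cheapest set of edges connecting the parts of $P$.

(b) If $\emptyset\neq S\subsetneq N$ is a union of parts of $P$, then $m(\delta(S))\in M(P)$.

**Proof:**

Part (a) is the correctness of Kruskal's algorithm. When the algorithm examines $m(\delta(S))$, it has accepted no edge of $\delta(S)$. The ends of this edge are therefore in different components, and the algorithm accepts it. ♦

For a node set $O$ of even size, an *$O$-join* is an edge set whose odd-degree nodes are exactly $O$. We use the following theorem of Edmonds and Johnson [1973]. For nonnegative costs, a cheapest $O$-join can be found in polynomial time. It costs no more than any vector $z\ge0$ satisfying $z(\delta(S))\ge1$ for all $S$ with $|S\cap O|$ odd.

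### 2.1 Prune-and-Match heuristic

The input is a spanning tree $T$ of $G$.

*Step 1:* Delete from $T$ every edge whose fundamental cutset is secondary. Let $F$ be the remaining forest, and $P$ the partition of $N$ into its components.

*Step 2:* Let $M=M(P)$. Set $c^T_e=0$ for $e\in M$, and $c^T_e=c_e$ for all other edges.

*Step 3:* Let $O$ be the set of nodes of odd degree in $F$. Find an $O$-join $J$ that is cheapest for the costs $c^T$. By removing circuits, make $J$ a forest.

*Step 4:* Let $K$ be the multiset union of $F$ and $J$. Return $K$ together with the edges of $M\setminus J$.

Let $Z^{PM}(T)$ denote the cost of the output. We call a cutset $D$ *odd* (for $T$) if $|F\cap D|$ is odd.

**Proposition 2:**

The Prune-and-Match heuristic returns a design. If $z\ge0$ and $z(D)\ge1$ for every odd cutset $D$, then
$$Z^{PM}(T)\le c(T)+c^T(z).$$

**Proof:**

Consider a part of $P$. Each deleted edge incident to it cuts off a closed set of nodes in $T$. These sets are disjoint, and the part is the complement of their union. Every part of $P$ is therefore closed. Consequently, every critical cutset splits some part, and so contains an edge of $F$.

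All degrees in $K$ are even, so $K$ has an even number of edges in each cutset. Hence it has at least two in each critical cutset. The output also contains the spanning tree $F\cup M$, and so it is a design.

Its cost is $c(F)+c(M)+c^T(J)$. The edges of $T\setminus F$ connect the parts of $P$, so Proposition 1(a) gives $c(F)+c(M)\le c(T)$. Finally, $|S\cap O|$ and $|F\cap\delta(S)|$ have the same parity. The Edmonds–Johnson theorem thus gives $c^T(J)\le c^T(z)$. ♦

The next result describes how the heuristic treats a secondary cutset.

**Proposition 3:**

Let $D$ be a secondary cutset.

(a) If $|T\cap D|=1$, then $m(D)\in M$.

(b) If $D$ is odd, then $|T\cap D|\ge3$.

**Proof:**

Suppose that $T\cap D=\{e\}$. Then $D$ is the fundamental cutset of $e$, and Step 1 deletes $e$. Thus $F\cap D$ is empty, $D$ is not odd, and each side of $D$ is a union of parts of $P$. Proposition 1(b) now gives (a).

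For (b), it remains to exclude the case $T\cap D=\{e,f\}$ with $e\in F$ and $f\notin F$. Deleting both edges from $T$ leaves three components $S_1,S_2,S_3$, where $e$ joins $S_1$ to $S_2$ and $f$ joins $S_2$ to $S_3$. Then $D=\delta(S_2)$, so $S_2$ is closed. Since $f\notin F$, the set $S_3$ is closed. It follows that $S_1=N\setminus(S_2\cup S_3)$ is closed, which contradicts $e\in F$. ♦

### 2.2 Starting from a minimum spanning tree

**Corollary 4:**

For TLC problems with edge duplication, if $T$ is a minimum spanning tree, then $Z^{PM}(T)\le\frac85 Z$.

**Proof:**

Let $u$ be the incidence vector of an optimal design, and put $z=(2u+\chi^T)/5$. A critical cutset has $z(D)\ge(4+1)/5$. By Proposition 3(b), an odd secondary cutset has $z(D)\ge(2+3)/5$. Since $c(T)\le Z$, Proposition 2 gives $Z^{PM}(T)\le Z+\frac35Z$. ♦

**Worst-case example:**

Take a complete bipartite graph with unit costs. One side consists of critical nodes $a_1,\dots,a_{2k+1}$. The other consists of critical nodes $v_1,\dots,v_{2k+1}$ and secondary nodes $w_1,\dots,w_k$. The critical nodes form one group. A ring through them, with one branch for each $w_i$, costs $5k+2$.

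Let $T$ join each $w_i$ to $a_{2i-1},a_{2i},a_{2i+1}$, and each $v_j$ to $a_j$. This is a minimum spanning tree, of cost $5k+1$. All its leaves are critical, so Step 1 deletes nothing. The $3k+1$ nodes $v_j$ and $w_i$ have odd degree and are pairwise nonadjacent, so the join costs at least $3k+1$. The ratio is at least $(8k+2)/(5k+2)$, which tends to 8/5.

The tree in this example forks at nodes that a good design reaches by branches. We next develop a formulation that steers the choice of the tree.

## 3. Modeling TLC problems

### 3.1 Connectivity-splitting formulations

We first recall two relaxations of Balakrishnan et al. [1994a], specialized to TLC problems with edge duplication. All variables are nonnegative.

The *secondary-completion* model [COMPL] has a core vector $h$ and a branch vector $b$. It minimizes $c(h+b)$ subject to $h(D)\ge2$ for critical cutsets and $b(D)+\frac12h(D)\ge1$ for secondary cutsets.

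The *connectivity-halving* model [DIV] minimizes $c(y^1+y^2)$ subject to $y^1\ge y^2$, $y^1(D)\ge1$ for all cutsets, and $y^2(D)\ge1$ for critical cutsets.

A solution of [COMPL] gives a solution of [DIV] of equal cost, by setting $y^1=b+h/2$ and $y^2=h/2$.

Neither model can certify a ratio below 2. Take a complete graph with unit costs and one group of three critical nodes. Set $h=1$ on their triangle and $b=1/2$ on a hamiltonian circuit. This solution costs $n/2+3$, whereas $Z\ge n-1$.

### 3.2 Bridge-splitting formulation

We keep the variables $h$ and $b$, and add a variable $s_D$ for each cutset $D$. This variable indicates that the design crosses $D$ by a single edge. Let $\mathcal T$ be the polyhedron of vectors that are componentwise at least some convex combination of spanning trees of $G$. It is described by nonnegativity and the partition inequalities, which are a standard tool for these problems (Grötschel, Monma, and Stoer [1992]).

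**Problem [BS]:**

$$\text{minimize}\quad c(h+b)\tag{3.1}$$

subject to

$$h(D)\ge2\qquad\text{for all critical cutsets }D,\tag{3.2}$$

$$h(D)+b(D)+s_D\ge2\qquad\text{for all cutsets }D,\tag{3.3}$$

$$\sum_{D:\ m(D)=e}s_D\le b_e\qquad\text{for all }e\in E,\tag{3.4}$$

$$h+b\in\mathcal T,\qquad h,b,s\ge0,\tag{3.5}$$

$$h,\ b\ \text{ integer}.\tag{3.6}$$

Constraints (3.3) and (3.4) allow a cutset to have capacity below 2 only if it reserves the shortfall on its first edge. Different cutsets must reserve separate portions of that edge. These constraints depend on the cost ordering, and they can exclude some feasible designs. They always leave an optimal one.

**Theorem 5:**

For TLC problems with edge duplication, the optimal value of [BS] is $Z$. In particular, $Z^{LP}_{BS}\le Z$.

**Proof:**

By (3.2) and (3.5), the vector $h+b$ of an integer solution is a design.

Conversely, take an optimal design and delete its bridges. Let $h$ be the incidence vector of the remaining multigraph, and $P$ the partition of $N$ into its components. Each component is a single node or is two-edge-connected. Thus $h(D)\ge2$ if $D$ splits a part of $P$, and $h(D)=0$ otherwise.

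Each bridge separates two closed sets. As in the proof of Proposition 2, it follows that every part of $P$ is closed. Every critical cutset therefore splits a part, and (3.2) holds.

Let $b=\chi^{M(P)}$. The deleted bridges connect the parts of $P$, so $c(h+b)\le Z$ by Proposition 1(a). The multigraph $h+b$ is connected, so $h+b\in\mathcal T$. Set $s_D=1$ if $h(D)+b(D)=1$, and $s_D=0$ otherwise. Then (3.3) holds.

Suppose that $s_D=1$. Then $h(D)=0$, so the sides of $D$ are unions of parts. By Proposition 1(b), the edge $m(D)$ belongs to $M(P)$. It is therefore the only edge of $h+b$ in $D$, and deleting it from $h+b$ leaves the two sides of $D$ as components. Thus $m(D)$ determines $D$. The left-hand side of (3.4) is consequently at most 1 for $e\in M(P)$, and is 0 for all other edges. ♦

### 3.3 Tightness and solvability of the relaxation

**Proposition 6:**

For TLC problems with edge duplication, $Z^{LP}_{DIV}\le Z^{LP}_{COMPL}\le Z^{LP}_{BS}$.

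**Proof:**

We noted the first inequality in Section 3.1. Since $m(D)\in D$, constraint (3.4) implies that $s_D\le b(D)$. Substituting in (3.3) gives $h(D)+2b(D)\ge2$. Together with (3.2), this shows that $(h,b)$ is feasible for [COMPL]. ♦

Although [BS] has exponentially many variables and constraints, few of the variables $s_D$ need to be positive. We call a cutset *narrow* for a vector $x$ if $x(D)<2$.

**Proposition 7:**

In polynomial time, we can find

(a) an optimal solution $(h,b,s)$ of the LP relaxation of [BS] in which, with $x=h+b$, we have $s_D=2-x(D)$ for narrow cutsets and $s_D=0$ for all others, and

(b) spanning trees $T$ with positive weights $\lambda_T$ summing to 1, such that $\sum_T\lambda_T\chi^T\le x$.

**Proof:**

Given $h$ and $b$, the best choice of $s$ is $s_D=\max\{0,2-x(D)\}$. We can therefore eliminate $s$ and replace (3.3) and (3.4) by
$$\sum_{D\in\mathcal D}\bigl(2-x(D)\bigr)\le b_e\qquad\text{for all }e\in E\text{ and }\mathcal D\subseteq\{D: m(D)=e\}.\tag{3.7}$$
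The resulting program has $2|E|$ variables, and each of its inequalities has polynomial encoding length. By the equivalence of optimization and separation (Grötschel, Lovász, and Schrijver [1988]), it suffices to give a polynomial separation procedure.

After checking nonnegativity, we separate (3.2) by one minimum cut computation for each pair with $r_{ij}=2$. We can separate over $\mathcal T$ because we can optimize over it.

If $x\in\mathcal T$, every cutset has capacity at least 1. Each narrow cutset then has less than twice the minimum capacity. There are $O(n^4)$ such cutsets (Karger and Stein [1996]), and they can be listed deterministically in polynomial time (Nagamochi, Nishimura, and Ibaraki [1997]). For each edge $e$, the left-hand side of (3.7) is largest when $\mathcal D$ consists of the narrow cutsets with $m(D)=e$. We test that inequality. This proves (a).

Part (b) is the algorithmic form of Carathéodory's theorem (Grötschel et al. [1988]) applied to $x\in\mathcal T$. ♦

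## 4. Worst-case Analysis of Heuristics for TLC problems

Throughout this section, $x$, $b$, $s$, and $\lambda$ are as in Proposition 7. Thus $c(x)=Z^{LP}_{BS}$. We define
$$\Gamma=\sum_{D\text{ narrow}}c_{m(D)}\,s_D^2.$$
We analyze two heuristics. The bound for the first improves as $\Gamma$ grows, and the bound for the second improves as $\Gamma$ shrinks.

### 4.1 Analysis of the Splitting heuristic

**Splitting heuristic:**

*Step 1:* Compute the LP solution and the trees of Proposition 7.

*Step 2:* Apply the Prune-and-Match heuristic to each tree, and return the cheapest design.

**Theorem 8:**

For TLC problems with nonnegative costs and edge duplication, the Splitting heuristic runs in polynomial time and returns a design of cost
$$Z^{Split}\le\tfrac32\,Z^{LP}_{BS}-\tfrac12\,\Gamma\le\tfrac32\,Z.$$

**Proof:**

All sums over $D$ in this proof range over the narrow cutsets. By (3.2), these cutsets are secondary.

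Consider the run of Prune-and-Match on a tree $T$. Let $p_D(T)=1$ if $m(D)\notin M$, and let $q_D(T)=1$ if $D$ is odd. Otherwise these quantities are 0. We claim that
$$p_D(T)+q_D(T)\le|T\cap D|-1.$$
If $|T\cap D|=1$, both terms vanish by Proposition 3. If $|T\cap D|=2$, the second vanishes by Proposition 3(b). If $|T\cap D|\ge3$, the inequality is immediate. Averaging over the trees gives
$$\sum_T\lambda_T\bigl(p_D(T)+q_D(T)\bigr)\le x(D)-1=1-s_D.\tag{4.1}$$

For each tree, define
$$z^T=\tfrac12x+\tfrac12\sum_D q_D(T)\,s_D\,\chi^{m(D)}.$$
If a cutset $D$ is not narrow, then $z^T(D)\ge x(D)/2\ge1$. If $D$ is narrow and odd, then $z^T(D)\ge(x(D)+s_D)/2=1$, because $m(D)\in D$. Proposition 2 therefore applies to $z^T$.

To bound the cost of this vector, we split $x$ as
$$x=g+\sum_D s_D\,\chi^{m(D)}.$$
Constraints (3.4) ensure that $g\ge0$, and so $c^T(g)\le c(g)$. Moreover, $c^T_{m(D)}=p_D(T)\,c_{m(D)}\le c_{m(D)}$. Hence
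$$c^T(z^T)\le\tfrac12c(g)+\tfrac12\sum_D c_{m(D)}\,s_D\bigl(p_D(T)+q_D(T)\bigr).$$
Averaging and using (4.1), we obtain
$$\sum_T\lambda_T\,c^T(z^T)\le\tfrac12c(g)+\tfrac12\sum_D c_{m(D)}\,s_D(1-s_D)=\tfrac12c(x)-\tfrac12\Gamma.$$
Since $\sum_T\lambda_Tc(T)\le c(x)$, Proposition 2 gives
$$Z^{Split}\le\sum_T\lambda_TZ^{PM}(T)\le\tfrac32c(x)-\tfrac12\Gamma.$$
The second inequality of the theorem follows from Theorem 5. The running time follows from Proposition 7. ♦

**Observations:**

(i) Inequality (4.1) explains why the branches cause no loss. Suppose that some trees cross a narrow cutset three or more times, and so may need extra parity correction there. The average number of crossings is below 2, so trees of larger total weight cross it just once. For those trees the first edge of the cutset is free, and the savings cover the correction.

(ii) Without critical nodes, a minimum spanning tree is an optimal LP solution. For this solution $\Gamma=c(x)$, and the first bound of Theorem 8 equals the optimal cost. When $N$ is a single group, $\Gamma=0$ and we recover Wolsey's bound.

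### 4.2 Improving the bound by doubling

A connected spanning multigraph with even degrees is a design for any requirements $r_{ij}\in\{1,2\}$. We can therefore also find a traveling salesman tour for the shortest path distances in $G$, and replace each of its edges by a shortest path. We bound the cost of this solution by doubling part of the fractional branches.

Let $Z^{LP}_{TSP}$ be the value of the subtour relaxation for the shortest path distances. By the parsimonious property (Goemans and Bertsimas [1993]), dropping the degree constraints does not change this value. Hence
$$Z^{LP}_{TSP}\le c(y)\quad\text{whenever }y\ge0\text{ and }y(D)\ge2\text{ for all cutsets }D.\tag{4.2}$$
Karlin, Klein, and Oveis Gharan [2023] give a deterministic polynomial-time algorithm that, for triangular costs, finds a tour of cost at most $(3/2-10^{-36})Z^{LP}_{TSP}$.

**Theorem 9:**

Let $0<\varepsilon\le1/2$. Suppose that, for triangular costs, a polynomial-time TSP heuristic always finds a tour of cost at most $(3/2-\varepsilon)Z^{LP}_{TSP}$. Then, for TLC problems with nonnegative costs and edge duplication, the cheaper of the Splitting solution and the tour solution costs at most
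$$\Bigl(\frac32-\frac{\varepsilon^2}{3}\Bigr)Z^{LP}_{BS}.$$
In particular, a design of cost at most $(3/2-10^{-73})Z^{LP}_{BS}$ can be found in deterministic polynomial time.

**Proof:**

If $\Gamma\ge\frac23\varepsilon^2c(x)$, the bound follows from Theorem 8. Suppose that $\Gamma<\frac23\varepsilon^2c(x)$. Put $\eta=2\varepsilon/3$ and
$$y=\frac{1}{1-\eta/2}\Bigl(x+\sum_{D\text{ narrow}}\max\{0,s_D-\eta\}\,\chi^{m(D)}\Bigr).$$
The vector in parentheses has capacity at least $2-\eta$ on every cutset, so (4.2) applies to $y$. Since $(s_D-2\eta)^2\ge0$, we have $\max\{0,s_D-\eta\}\le s_D^2/(4\eta)$. Therefore,
$$Z^{LP}_{TSP}\le\frac{c(x)+\Gamma/(4\eta)}{1-\eta/2}\le\frac{1+\varepsilon/4}{1-\varepsilon/3}\,c(x).$$
The tour solution costs at most $3/2-\varepsilon$ times this quantity. The result follows because
$$\Bigl(\frac32-\frac{\varepsilon^2}3\Bigr)\Bigl(1-\frac\varepsilon3\Bigr)-\Bigl(\frac32-\varepsilon\Bigr)\Bigl(1+\frac\varepsilon4\Bigr)=\frac\varepsilon8-\frac{\varepsilon^2}{12}+\frac{\varepsilon^3}9>0.\qquad ♦$$

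### 4.3 Some Implications

Both heuristics build cores with even degrees. For triangular costs, we can turn these cores into simple rings.

**Corollary 10:**

Suppose that $G$ is complete, the costs are triangular, and no group has exactly two nodes. Then we can find, in deterministic polynomial time, a design without duplicated edges that costs at most $(3/2-10^{-73})Z^{LP}_{BS}$. It consists of node-disjoint simple circuits and bridges. Each group of critical nodes lies on one circuit, and each circuit contains such a group.

**Proof:**

Without critical nodes, a minimum spanning tree suffices by (3.5). Otherwise, apply Theorem 9. If the tour is the cheaper solution, the hamiltonian circuit itself has the required form.

Suppose instead that the solution comes from Prune-and-Match, and consider a component of $K$ with at least one edge. We first show that it contains an edge of $F$. If it contains an edge of the forest $J$, then it contains a leaf of $J$. This leaf belongs to $O$, and so is incident to an edge of $F$.

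Let $e$ be an edge of $F$ in the component. The fundamental cutset of $e$ separates two nodes $i$ and $j$ of one group. Every edge on the path in $T$ from $i$ to $j$ also separates them, so this path lies in $F$, and it includes $e$. Since the parts of $P$ are closed, the component contains the entire group. In particular, it has at least three nodes.

Short-circuit an Eulerian walk of each such component into a simple circuit on the same nodes. Then keep a minimal subset of $M\setminus J$ that connects these circuits and the remaining nodes. Neither step increases the cost. Every group lies within one component of $F$, so every group of critical nodes lies on one circuit. ♦

(i) **TLC problems without edge duplication.** Forbidding duplication cannot lower the optimal cost. Under its hypotheses, Corollary 10 therefore gives a ratio below 3/2 for this version. The same is true if the two required paths must be node-disjoint. When the critical nodes form one group, the only excluded case is that of exactly two critical nodes. This is the dual path tree problem, which Balakrishnan et al. [1994b] solve optimally.

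(ii) **Ring-on-tree problems.** The Ring-on-Steiner tree problem requires all critical nodes to lie on one simple circuit. Suppose that the graph is complete with triangular costs, and that there are at least three critical nodes and no Steiner nodes. Every feasible solution is then a TLC design with one group of critical nodes, and Corollary 10 returns a solution with exactly one circuit. The ratio improves from the Tree Completion bound of 5/2 to less than 3/2. This problem contains the TSP with triangular costs, so any substantial further improvement would also be one for the TSP.

(iii) **Few Steiner nodes.** Consider a unitary LCS problem with edge duplication and $t$ Steiner nodes. We can try each subset of the Steiner nodes, treating its members as secondary and deleting the others. One of these subsets is the one used by an optimal design. We thus obtain the ratio of Theorem 9, relative to the optimal cost, in time $2^t$ times a polynomial.

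(iv) **Proper requirement functions.** Theorems 5, 8, and 9 use only two structural properties of closed sets: complements and disjoint unions of closed sets are closed. They therefore hold whenever the critical cutsets are those on which a 0–1 proper function, given by an oracle, equals 1. The only change is in the separation of (3.2). For proper functions, a violated cutset constraint can be found in polynomial time (Gabow, Goemans, and Williamson [1998]).

## 5. Conclusions

For spanning networks with connectivity requirements of one or two and edge duplication, branches do not force a worst-case ratio above 3/2. The Prune-and-Match heuristic achieves 8/5 from a minimum spanning tree. It achieves 3/2 when the trees come from the bridge-splitting relaxation, whereas the secondary-completion and connectivity-halving relaxations cannot certify any ratio below 2. The further saving in Theorem 9 is numerically negligible. It does show that every improvement over 3/2 for the TSP, relative to the subtour relaxation, yields one for networks with branches.

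Our results do not cover an unrestricted number of Steiner nodes, or general costs without duplication. For triangular costs without duplication, they leave open general instances in which some group has exactly two nodes. We also do not know whether the loss from $\varepsilon$ to $\varepsilon^2/3$ in Theorem 9 is necessary. In particular, is the integrality ratio of the bridge-splitting relaxation for ring-on-tree problems equal to that of the subtour relaxation for the TSP?
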